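\documentclass[9pt,final,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\mbb}{\mathbb}
\newcommand{\Xf}{\bar{\mathbb{X}}_f}

\title{Inherent robustness of linear model predictive control with preview
information: a short proof of a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The robustness theorem of Baldivieso Monasterios and Trodden for linear
predictive control with slowly changing disturbance forecasts is revisited.
We derive its whole conclusion, with the original constants, from a single
one-step lemma that uses no continuity of the value function. Two hypotheses
have to be made explicit: the initial sublevel set is interior to the feasible
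set, and the constant $c_3$ in the rate condition does bound the value
function. Examples show that the theorem is false if either is dropped. The
second usually fails for horizons above one, so we also use the lemma to prove
a version without it, which enlarges $c_3$ and asks for either a settled
initial forecast or an explicit margin in the initial cost.
\end{abstract}

\section{Introduction}

A nominal model predictive controller may or may not tolerate small
disturbances~\cite{GMTT04}. The usual proof that it does has two stages. The
optimal plan is shifted by one step, which shows that the value function
decreases in the absence of disturbances~\cite{MRRS00}; uniform continuity of
that function then limits the harm that a disturbance can
do~\cite{LAR09,RM09}. Arguments that avoid continuity are available when
there are no hard state constraints other than the terminal
one~\cite{YRCA14,ABRR17}.

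Baldivieso Monasterios and Trodden~\cite{BT19} apply the two-stage argument to
a constrained linear system whose controller receives a \emph{forecast} of the
disturbance. Their main result, \cite[Theorem~1]{BT19}, asserts that if the
forecast changes slowly, then a sublevel set $\Omega_\beta$ of the value
function is invariant, and trajectories in it enter a smaller sublevel set
$\Omega_\alpha$ and stay there. The proof draws on three propositions, about
the terminal dynamics, the controllability sets and exponential stability, and
on a continuity lemma quoted from the literature. Later work on preview, such
as~\cite{FC22}, treats a different controller, and we know of no other proof
of this theorem.

The purpose of this note is to replace that chain of results by one lemma. We
keep the classical shift of the plan. We then observe that, among the
forecasts that might arrive next, the feasible ones form a nonempty, open and
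closed subset of a convex set, so that all of them are feasible. The theorem
follows from one line of arithmetic. No continuity of the value function,
controllability set or stability theorem is involved, and feasibility after
the forecast has changed, which \cite{BT19} takes for granted, is proved.

The statement in~\cite{BT19} cannot be proved in its most literal reading,
because in that reading it is false. Our contributions are therefore as
follows. Theorem~\ref{thm:main} gives the whole conclusion with the original
constants. It reads the inclusion of $\Omega_\beta$ in the feasible set as an
interior inclusion, and it requires the constant $c_3$ in the hypotheses to
satisfy the inequality by which \cite{BT19} defines it. Neither condition can
be omitted. Contrary to a claim in~\cite{BT19}, such a $c_3$ usually does not
exist when the horizon exceeds one. Theorem~\ref{thm:gen} covers every horizon
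with a $c_3$ that we construct. It applies if the forecast has already been
evolving for $N-1$ steps, where $N$ is the horizon, or if the initial cost is
below $\beta$ by an explicit margin.

Sections~\ref{sec:setup} and~\ref{sec:terminal} describe the controller.
Section~\ref{sec:main} states the results, Section~\ref{sec:examples} gives
the counterexamples, and Section~\ref{sec:conc} concludes. Proofs are in the
Appendix, whose first two parts establish Theorem~\ref{thm:main}.

\emph{Notation and basic definitions}: $|\cdot|$ is any fixed norm on the
space concerned, and $\|\cdot\|$ is the induced matrix norm. Sequences are
written in bold. A compact convex set is called a C-set if the origin belongs
to it, and a PC-set if the origin is an interior point. Results of~\cite{BT19}
are numbered as in its arXiv version.

\section{Problem setup and basic formulation}
\label{sec:setup}

\subsection{System and forecasts}

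The plant is
\begin{equation*}
x^+=Ax+Bu+w,\qquad x\in\mbb X\subset\mbb R^n,\quad u\in\mbb U\subset\mbb R^m .
\end{equation*}
At each instant the controller knows $x$ and a forecast
\begin{equation*}
\mb w=\bigl(w(0),\dots,w(N-1)\bigr)\in\mc W\triangleq\mbb W^{N-1}\times\mbb W_f ,
\end{equation*}
whose first entry is the disturbance now acting. Its last entry is denoted by
$w_f$.

\begin{assumption}[Constraint sets]\label{as:sets}
$\mbb X$ and $\mbb U$ are PC-sets, and $\mbb W_f\subseteq\mbb W$ are C-sets.
\end{assumption}

The \emph{tail} of $\mb w$ is
$T\mb w\triangleq(w(1),\dots,w(N-1),w_f)\in\mc W$. Fix $\lambda\ge0$. An
\emph{update} of $\mb w$ is any member of the convex set
\begin{equation*}
\mc S(\mb w)\triangleq\{\mb w'\in\mc W:|\mb w'-T\mb w|\le\lambda\}.
\end{equation*}
With $\lambda$ as in \cite[Assumption~12]{BT19}, this set contains every
admissible forecast allowed by the rule $\mb w^+\in T\mb w\oplus\Delta\mc W$
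used there.

\subsection{The optimal control problem}

The controller uses costs $\bar\ell$ and $\bar V_f$, a set $\Xf$, and a target
$(x_f,u_f)$ that depends linearly on $w_f$; these are specified in
Section~\ref{sec:terminal}. Given $z=(x,\mb w)$, a \emph{plan}
$\mb u\in\mbb U^N$ generates the states
\begin{equation*}
x(0)=x,\qquad x(i+1)=Ax(i)+Bu(i)+w(i).
\end{equation*}
It is \emph{feasible} if $x(i)\in\mbb X$ for $i<N$ and $x(N)-x_f\in\Xf$. Its
cost is
\begin{equation*}
\sum_{i=0}^{N-1}\bar\ell\bigl(x(i)-x_f,u(i)-u_f\bigr)+\bar V_f\bigl(x(N)-x_f\bigr).
\end{equation*}
Let $\mc Z_N$ be the set of $z\in\mbb X\times\mc W$ that have a feasible plan,
let $V(z)$ be the least cost of such a plan, and put
\begin{equation*}
\Omega_\beta\triangleq\{z\in\mc Z_N:V(z)\le\beta\}.
\end{equation*}
A \emph{successor} of $z\in\mc Z_N$ is a pair $z^+=(x^+,\mb w^+)$ in which
$x^+$ is the state $x(1)$ of some optimal plan and $\mb w^+\in\mc S(\mb w)$.
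A \emph{trajectory} is a sequence $z(0),z(1),\dots$ of successors. A subset of
$\mc Z_N$ is \emph{positively invariant} if it contains all successors of its
points.

\section{The cost and terminal ingredients}
\label{sec:terminal}

Below, $\alpha_x,\alpha_u,\beta_x,\beta_u\in[0,1)$ and $a,c_1,c_2>0$ are fixed.

\begin{assumption}[Nominal ingredients]\label{as:nominal}
$\Xf\subseteq\beta_x\mbb X$ is a PC-set, and $\bar\ell$ and $\bar V_f$ are
continuous and non-negative. There is a map
$\bar\kappa_f\colon\Xf\to\beta_u\mbb U$, with value $0$ and derivative $\Pi$
at the origin, such that $f(e)\triangleq Ae+B\bar\kappa_f(e)$ maps $\Xf$ into
itself and
\begin{equation}\label{eq:clf}
\bar V_f(f(e))+\bar\ell(e,\bar\kappa_f(e))\le\bar V_f(e)\le c_2|e|^a
\quad\text{for }e\in\Xf .
\end{equation}
At each pair $(e,v)$ where $\bar\ell$ is evaluated, in~\eqref{eq:clf} or along
a feasible plan,
\begin{equation}\label{eq:stage}
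\bar\ell(e,v)\ge c_1|e|^a .
\end{equation}
\end{assumption}

It follows that $c_2\ge c_1$, and also that
$\Psi\triangleq(I-A-B\Pi)^{-1}$ exists. Indeed, if $(A+B\Pi)e=e\ne0$, then each
iterate of $f$ satisfies $f^j(te)=te+o(t)$ as $t\to0$. Summing~\eqref{eq:clf}
over $J$ iterates and dividing by $|te|^a$ would give $Jc_1\le c_2$ for every
$J$, which is impossible.

The target is $x_f\triangleq\Psi w_f$, $u_f\triangleq\Pi x_f$, so that
$Ax_f+Bu_f+w_f=x_f$.

\begin{assumption}[Admissible targets]\label{as:target}
$\Psi\mbb W_f\subseteq\alpha_x\mbb X$ and
$\Pi\Psi\mbb W_f\subseteq\alpha_u\mbb U$, where $\alpha_x+\beta_x\le1$ and
$\alpha_u+\beta_u\le1$.
\end{assumption}

By convexity and linearity, for each $e\in\Xf$ the \emph{terminal step}
$x=x_f+e$, $u=u_f+\bar\kappa_f(e)$ satisfies
\begin{equation}\label{eq:step}
x\in\mbb X,\qquad u\in\mbb U,\qquad Ax+Bu+w_f=x_f+f(e).
\end{equation}
The predicted states and $x_f$ are linear in $(z,\mb u)$, so the feasible
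pairs $(z,\mb u)$ form a compact convex set. Hence $\mc Z_N$ is compact and
convex, optimal plans exist, and $V$ is bounded.

\begin{remark}[Relation to the assumptions of \cite{BT19}]
We have stated the assumptions in the form in which the proofs of~\cite{BT19}
use them. Its Assumption~5 prints the bound on $\bar V_f$ with the inequality
reversed, and its appendix applies~\eqref{eq:stage} at the translated
arguments. The two sums in Assumption~\ref{as:target} come from its
Proposition~1(iii). That $\mbb W_f$ is a C-set is implicit in its description
of $\mc Z_N$ as a PC-set. We do not need reachability of $(A,B)$.
\end{remark}

\section{Feasibility and inherent robustness under changing forecasts}
\label{sec:main}

\subsection{One step of the closed loop}

The most that a change of forecast can cost is
\begin{multline*}
\delta\triangleq\sup\bigl\{V(x,\mb w')-V(x,\mb w):\\
(x,\mb w),(x,\mb w')\in\mc Z_N,\ |\mb w'-\mb w|\le\lambda\bigr\}.
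\end{multline*}
This number is finite and non-negative whether or not $V$ is continuous.

We say that $\Omega_\beta$ \emph{lies inside} $\mc Z_N$ if, for each
$(x,\mb w)\in\Omega_\beta$, we have $(x,\mb w')\in\mc Z_N$ for all
$\mb w'\in\mc W$ sufficiently close to $\mb w$. This holds in particular if
$\Omega_\beta$ is contained in the interior of $\mc Z_N$ relative to
$\mbb X\times\mc W$. The condition does not involve $\lambda$, and it
prescribes no distance from the boundary.

\begin{lemma}[One step]\label{lem:step}
Let Assumptions~\ref{as:sets}--\ref{as:target} hold and let $\Omega_\beta$ lie
inside $\mc Z_N$. If $z=(x,\mb w)\in\mc Z_N$ and
\begin{equation*}
b(z)\triangleq V(z)-c_1|x-x_f|^a+\delta\le\beta ,
\end{equation*}
then every successor $z^+$ belongs to $\mc Z_N$ and satisfies $V(z^+)\le b(z)$.
\end{lemma}

\subsection{The robustness theorem}

\begin{assumption}[Levels and rate of change]\label{as:rate}
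The numbers $\beta\ge\alpha>0$, $c_3\ge c_1$, $\gamma\triangleq1-c_1/c_3$ and
$\rho\in(\gamma,1)$ are such that $\Omega_\beta$ lies inside $\mc Z_N$ and
\begin{equation}\label{eq:rate}
\delta\le(\rho-\gamma)\alpha .
\end{equation}
\end{assumption}

The rate condition of \cite[Assumption~12]{BT19} is
$\lambda\le\sigma_V^{-1}((\rho-\gamma)\alpha)$, where $\sigma_V$ is an
increasing function with $|V(z)-V(z')|\le\sigma_V(|z-z'|)$ on $\mc Z_N$. Any
such function has $\delta\le\sigma_V(\lambda)$, so that condition
implies~\eqref{eq:rate}. The constant $c_3$ of that assumption is, by its
definition in~\cite{BT19}, one for which
\begin{equation}\label{eq:c3}
V(x,\mb w)\le c_3|x-x_f|^a\quad\text{on }\mc Z_N .
\end{equation}
With its hypotheses made explicit, \cite[Theorem~1]{BT19} is therefore
contained in the following.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:sets}--\ref{as:rate} and the bound~\eqref{eq:c3} hold.
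Then every successor of a point $z\in\Omega_\beta$ belongs to $\mc Z_N$ and
satisfies
\begin{equation}\label{eq:max}
V(z^+)\le\rho\max\{V(z),\alpha\}.
\end{equation}
Consequently $\Omega_\beta$ and $\Omega_\alpha$ are positively invariant, and
every trajectory that starts in $\Omega_\beta$ has $z(k)\in\Omega_\alpha$ for
all $k\ge\log(\beta/\alpha)/\log(1/\rho)$.
\end{theorem}

\begin{remark}
That $\Omega_\beta$ lies inside $\mc Z_N$ is used only to show that successors
are feasible. If their feasibility is granted, as it tacitly is
in~\cite{BT19}, the same proof works without this condition.
\end{remark}

\subsection{Removing the bound on the value function}

The proof of \cite[Proposition~3]{BT19} claims that~\eqref{eq:c3} always holds
for some $c_3$. It starts from the inequality
$V(x,\mb w)\le\bar V_f(x-x_f)$ on the terminal set. That inequality is valid
for constant forecasts, but not in general: a state that sits at the target
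still incurs a cost if a transient disturbance is about to move it.

\begin{proposition}[Failure of the bound]\label{prop:fail}
Let Assumptions~\ref{as:sets}--\ref{as:target} hold. If $N\ge2$,
$\mbb W\ne\{0\}$ and $\bar\ell$ vanishes only at $(0,0)$, then no $c_3$
satisfies~\eqref{eq:c3}.
\end{proposition}

This covers the numerical example of~\cite{BT19}, so a result that does
without~\eqref{eq:c3} is needed. We use the fact, noted in
\cite[Remark~3]{BT19}, that repeatedly taking tails makes a forecast constant:
the linear map $P\triangleq T^{N-1}$ sends $\mb w$ to $(w_f,\dots,w_f)$.

Call a forecast \emph{settled} if it can be obtained from some member of
$\mc W$ by $N-1$ successive updates. Constant forecasts are settled, and so
are updates of settled forecasts. Along any trajectory, the forecast is
settled from time $N-1$ on. Choose $r>0$ with $\{e:|e|\le r\}\subseteq\Xf$,
and set
\begin{equation*}
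c\triangleq\max\Bigl\{c_2,\ r^{-a}\sup_{\mc Z_N}V\Bigr\},\qquad
M\triangleq\biggl\lceil\sum_{j=0}^{N-2}\|T^j-P\|\biggr\rceil .
\end{equation*}
These constants do not depend on $\lambda$, $\alpha$ or $\beta$.

\begin{theorem}\label{thm:gen}
Let Assumptions~\ref{as:sets}--\ref{as:rate} hold with $c_3\ge c+Mc_1$, and
let $z(0)\in\Omega_\beta$. Suppose that either (i)~the initial forecast is
settled, or (ii)~$V(z(0))\le\beta-(N-1)\delta$. Then every trajectory from
$z(0)$ remains in $\Omega_\beta$, and lies in $\Omega_\alpha$ from some finite
time on.
\end{theorem}

For $N=1$, conditions (i) and (ii) hold automatically. The last result is not
used in the proof of either theorem. It shows that, for polytopic constraints,
Assumption~\ref{as:rate} is met by taking first $\beta$ and then $\lambda>0$
small enough.

\begin{proposition}[Meeting the hypotheses]\label{prop:met}
Let Assumptions~\ref{as:sets}--\ref{as:target} hold. (i)~If $\beta<c_1r^a$,
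then $\Omega_\beta$ lies inside $\mc Z_N$. (ii)~If $\mbb X$, $\mbb U$ and
$\Xf$ are polytopes, then $V$ is uniformly continuous on $\mc Z_N$, and so
$\delta\to0$ as $\lambda\to0$.
\end{proposition}

\section{Illustrative examples}
\label{sec:examples}

The three examples use Euclidean norms, $\bar\ell(e,v)=|e|^2+|v|^2$,
$\bar\kappa_f=0$, $a=2$, $c_1=1$ and
$\alpha_x=\alpha_u=\beta_x=\beta_u=1/2$. Each satisfies
Assumptions~\ref{as:sets}--\ref{as:target} and has $(A,B)$ reachable. In the
first two, $V$ is a polynomial on $\mc Z_N$ and hence Lipschitz. For any
choice of the other constants, the rate condition of~\cite{BT19} then holds
with $\Delta\mc W=\varepsilon\mc W$ for all small $\varepsilon>0$.

\subsection{Plain inclusion in the feasible set is not enough}

Let $N=1$, $x^+=(x_2,x_3,u)+w$, $\mbb X=[-2,2]^3$, $\mbb U=[-1,1]$ and
$\mbb W=\mbb W_f=\{(0,0,s):|s|\le1\}$. Take $\Xf=[-1,1]^3$ and
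$\bar V_f(e)=e_1^2+2e_2^2+3e_3^2$. Then $x_f=(s,s,s)$, and $x\in\mbb X$ has a
feasible plan exactly when $|x_2-s|\le1$ and $|x_3-s|\le1$. The optimal input
is $0$ and $V=\bar V_f(x-x_f)$, so \eqref{eq:c3} holds with $c_3=c_2=3$.

Let $\alpha=\beta=3$. The set $\Omega_3$ is a proper subset of $\mc Z_1$ and
contains the point $x=(0,0,1)$, $s=0$. The next state is $(0,1,0)$, which is
infeasible if $s$ changes to $-\varepsilon$. Thus ``lies inside'' cannot be
weakened to proper inclusion.

\subsection{Invariance can fail without the bound}

Let $N=3$, $x^+=u+w$, $\mbb X=\mbb U=[-2,2]$, $\mbb W=\mbb W_f=\Xf=[-1,1]$ and
$\bar V_f(e)=e^2$. Then $x_f=w_f$. The zero plan is always feasible, so
$\mc Z_3=\mbb X\times\mc W$ and every sublevel set lies inside it. Minimizing
over each input separately gives
\begin{equation*}
V(x,\mb w)=(x-w_f)^2+\tfrac12(w(0)-w_f)^2+\tfrac12(w(1)-w_f)^2 .
\end{equation*}
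For $0<s<1$, the point $x=0$, $\mb w=(0,s,0)$ has value
$\beta\triangleq s^2/2$. Its successor $x^+=0$,
$\mb w^+=(s+\varepsilon,0,0)$ has value $(s+\varepsilon)^2/2>\beta$. Hence
$\Omega_\beta$ is not invariant, however small $\varepsilon>0$ is and whatever
$c_3$ and $\rho$ are chosen. So \eqref{eq:c3} cannot be deleted from
Theorem~\ref{thm:main}, and the alternative (i) or (ii) cannot be deleted from
Theorem~\ref{thm:gen}.

\subsection{The value function can be discontinuous}

Let $N=2$ and $x^+=u+w$ in $\mbb R^3$. With $D$ the closed unit disc, let
$\mbb U=D\times[-1,1]$, and let $\mbb X$ be the convex hull of $D\times\{0\}$
and the two points $(1,0,\pm1)$. Take $\Xf=\mbb W_f=\frac12\mbb X$,
$\mbb W=\{w:|w|\le3\}$ and $\bar V_f(e)=|e|^2$.

At $x=0$, $w(0)=(2\cos t,2\sin t,1)$, $w(1)=0$, the constraints force
$x(1)=(\cos t,\sin t,h)$ for some $h$, and the least cost for that $h$ is
$2+h^2+(h-1)^2$. For $0<t<2\pi$ only $h=0$ is feasible, so $V=3$. For $t=0$
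the choice $h=1/2$ is feasible, so $V=5/2$. Thus the continuity asserted in
\cite[Lemma~4]{BT19} can fail for general PC-sets. This is a further reason to
work with $\delta$ in place of $\sigma_V$.

\section{Conclusions}
\label{sec:conc}

A shifted plan and a connectedness argument prove the robustness theorem
of~\cite{BT19}, provided that the sublevel set lies inside the feasible set
and that $c_3$ satisfies~\eqref{eq:c3}. Without that bound the sublevel set
need not be invariant. With a larger $c_3$, the same lemma still yields
feasibility and convergence to $\Omega_\alpha$, from any point of
$\Omega_\beta$ that has a settled forecast or a cost margin of $(N-1)\delta$.

\appendix

\subsection{Proof of Lemma~\ref{lem:step}}

We first shift the plan, as in~\cite{MRRS00}. Take the optimal plan that
produces $x^+=x(1)$, and let $e=x(N)-x_f\in\Xf$. Delete its first input and
append $u_f+\bar\kappa_f(e)$. The forecasts $T\mb w$ and $\mb w$ have the same
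last entry, and hence the same target. By~\eqref{eq:step}, the new plan is
feasible for $(x^+,T\mb w)$, with states $x(1),\dots,x(N),x_f+f(e)$. Its cost
lacks the first stage of the old cost, and has
$\bar\ell(e,\bar\kappa_f(e))+\bar V_f(f(e))$ in place of $\bar V_f(e)$. So
\eqref{eq:clf} and~\eqref{eq:stage} give
\begin{equation*}
V(x^+,T\mb w)\le V(z)-c_1|x-x_f|^a .
\end{equation*}

Now let $F=\{\mb w'\in\mc S(\mb w):(x^+,\mb w')\in\mc Z_N\}$. This set
contains $T\mb w$, and it is closed because $\mc Z_N$ is. By the definition of
$\delta$, each $\mb w'\in F$ satisfies
\begin{equation*}
V(x^+,\mb w')\le V(x^+,T\mb w)+\delta\le b(z)\le\beta .
\end{equation*}
Since $\Omega_\beta$ lies inside $\mc Z_N$, it follows that $F$ is also open
in $\mc S(\mb w)$. But $\mc S(\mb w)$ is convex, hence connected, so
$F=\mc S(\mb w)$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}

For $z\in\Omega_\beta$, the bounds~\eqref{eq:c3} and~\eqref{eq:rate} give
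\begin{equation*}
b(z)\le\gamma V(z)+(\rho-\gamma)\alpha\le\rho\max\{V(z),\alpha\}\le\beta .
\end{equation*}
(This is the estimate of \cite[Ch.~3]{RM09} and~\cite{BT19}, with its cases
merged.) Lemma~\ref{lem:step} now yields $z^+\in\mc Z_N$ and~\eqref{eq:max}.
Both invariance statements follow, and by induction
$V(z(k))\le\max\{\rho^k\beta,\alpha\}$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:gen}}

A settled forecast has the form $\mb w=P\mb w'+\sum_{j=0}^{N-2}T^j\mb d_j$
with $|\mb d_j|\le\lambda$. Since $PT=P$ and $P^2=P$,
\begin{equation*}
|\mb w-P\mb w|=\biggl|\sum_{j=0}^{N-2}(T^j-P)\mb d_j\biggr|\le M\lambda .
\end{equation*}
We claim that every $z=(x,\mb w)\in\mc Z_N$ with $\mb w$ settled satisfies
\begin{equation}\label{eq:upper}
V(z)\le c|x-x_f|^a+M\delta .
\end{equation}
We treat states far from and near to the target separately, as in
\cite[Ch.~2]{RM09}. If $|x-x_f|>r$, then \eqref{eq:upper} holds by the choice
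of $c$. Otherwise $x-x_f\in\Xf$, and $N$ terminal steps~\eqref{eq:step} form a
feasible plan for $(x,P\mb w)$. Summing~\eqref{eq:clf} along it gives
$V(x,P\mb w)\le c_2|x-x_f|^a$. The segment from $(x,P\mb w)$ to $z$ lies in
the convex set $\mc Z_N$. It can be traversed in $M$ changes of forecast, each
of size at most $\lambda$, and each raises $V$ by at most $\delta$. This
proves~\eqref{eq:upper}.

Put $\theta=c_1/c\in(0,1]$ and $\mu=(M+c/c_1)\delta$. By~\eqref{eq:rate},
\begin{equation*}
\mu\le\frac{c_3}{c_1}\,\delta=\frac{\delta}{1-\gamma}<\alpha .
\end{equation*}
For $z\in\Omega_\beta$ with a settled forecast, \eqref{eq:upper} gives
\begin{equation*}
b(z)\le V(z)-\theta\bigl(V(z)-M\delta\bigr)+\delta
=(1-\theta)V(z)+\theta\mu\le\beta .
\end{equation*}
By Lemma~\ref{lem:step}, each successor lies in $\Omega_\beta$ and satisfies
$V(z^+)-\mu\le(1-\theta)(V(z)-\mu)$. Its forecast is again settled. In
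case~(i), therefore, the trajectory remains in $\Omega_\beta$ and
$\limsup_kV(z(k))\le\mu<\alpha$.

In case~(ii), we use $b(z)\le V(z)+\delta$. Lemma~\ref{lem:step} and induction
give $z(k)\in\mc Z_N$ and $V(z(k))\le\beta-(N-1-k)\delta$ for $k\le N-1$.
Case~(i) then applies from $z(N-1)$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:fail}}

Take $x=0$ and $\mb w=(w_0,0,\dots,0)$ with $w_0\in\mbb W\setminus\{0\}$, so
that $x_f=0$ and $u_f=0$. As $\mbb W$ is a C-set, $w_0$ may be chosen so small
that the zero plan is feasible. Then \eqref{eq:c3} would give a plan of cost
zero. Its first stage forces $u(0)=0$, so $x(1)=w_0\ne0$ and its second stage
has positive cost, a contradiction. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:met}}

(i) By \eqref{eq:clf} and~\eqref{eq:stage}, $\bar V_f(e)\ge c_1|e|^a$ on
$\Xf$. Hence an optimal plan at a point of $\Omega_\beta$ has $|x(i)-x_f|<r$
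for all $i\le N$. With $x$ and the plan fixed, these strict inequalities
persist for nearby forecasts in $\mc W$. They put each $x(i)-x_f$ in $\Xf$, so
the plan remains feasible by~\eqref{eq:step}.

(ii) The constraints on a plan take the form $G\mb u\le g+Hz$. Hoffman's
theorem~\cite{H52} provides an $L$, depending only on $G$ and the norms, with
this property: if $G\mb u\le p$ and the system $G\mb u'\le p'$ is solvable,
then it has a solution with $|\mb u'-\mb u|\le L|p'-p|$. So for
$z,z'\in\mc Z_N$, an optimal plan for $z$ is within $L|H(z'-z)|$ of a feasible
plan for $z'$, and vice versa. The cost is uniformly continuous on the compact
set of feasible pairs $(z,\mb u)$, and the claim follows. \hfill$\blacksquare$

\end{document}
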